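# The long-run price of label-consistent clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering of evolving data is label-consistent if each revision moves only a bounded number of points between clusters. Gadekar, Gionis and Marette made this bound a hard constraint and approximated the best single revision. We determine what the constraint costs when revisions go on indefinitely, for every $\ell_p$ objective, in general metrics, under arbitrary insertions and deletions.

Suppose that the data always have a $k$-clustering of cost at most a known target $\Lambda$. For $0\le s\le k$, we give a deterministic online algorithm that uses at most $k+s$ clusters, has cost $O\big((k/(s+1))^{1/p}\big)\Lambda$ at all times, and relabels $O(k)$ points per update in the worst case, however large the clusters are. Thus $k$-center loses only a constant factor, with no extra cluster. With $(1+\varepsilon)k$ clusters, $k$-median and $k$-means also lose a constant factor, and $O(\varepsilon^{-1}\log n)$ relabelings per update suffice on $n$ points.

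This ratio is optimal up to a constant: no budget independent of $n$ does better, even when the whole future is known. Without a target, and with a budget $b=\Omega(\log^2 n)$, we show that $\Theta(k+k\log(n/k)/\log b)$ clusters are necessary and sufficient.

## 1 Introduction

Clusterings are often published, used, and then revised as the data change. Each point that changes cluster disturbs whoever relied on its old label. Gadekar, Gionis and Marette [1] therefore ask for the best clustering that relabels at most $b$ points of a historical one, and they give a 3-approximation for $k$-center. The budget is a hard constraint in every round, which sets their model apart from work on amortized recourse.

Their purpose is to apply this step repeatedly, with each output serving as the next historical clustering. However, a guarantee for one step does not control the sequence, because an optimal step can leave a history from which no good step exists.

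As an example, let $k=2$ and consider two large groups of customers at distance 1. An optimal step gives each group its own cluster. Now one customer arrives from very far away. The budget is too small to merge the groups, so the newcomer joins one of them and the radius is unbounded. Had the groups shared a cluster, the radius would have stayed at most 1. A hard budget thus requires large clusters to be merged *before* the merge is needed. The merge must also be gradual, although a half-finished merge frees no cluster.

In this paper we ask whether clustering quality can be sustained forever under a hard budget. Points are inserted and deleted one at a time, and at most $b$ points may be relabeled after each update. A round with $u$ updates then relabels at most $bu$ points. We compare with the *unconstrained* optim, so our upper bounds also hold against every offline sequence that obeys a budget.

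The answer depends on whether the algorithm is told what cost is acceptable. Our contributions are the following.

- **An algorithm with a target** (Theorem 4, the main result). Given an upper bound $\Lambda$ on the optimal cost, AnchorAndLease maintains at most $k+s$ clusters of cost $O((k/(s+1))^{1/p})\Lambda$, with budget $O(\min\{k,(k/s)\log n\})$. It is deterministic, and all three bounds hold after every update.
- **A matching lower bound on the cost** (Theorem 1). It holds on the real line, on a fixed stream, against all sequences of clusterings. Neither randomness nor knowledge of the future helps.
- **A tight bound without a target** (Theorems 2 and 3). To follow the current optimum with a budget $b=\Omega(\log^2n)$, the right number of clusters is $\Theta(k+k\log(n/k)/\log b)$ for $k\ge2$.

The table lists the optimal factors over the target, for budgets independent of $n$ and $1/k\le\varepsilon\le1$. Costs are $\ell_p$ norms, so the usual $k$-means objective is the square of ours.

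| Clusters | $k$-center | $k$-means | $k$-median | Budget that suffices |
|---|---|---|---|---|
| $k$ | $\Theta(1)$ | $\Theta(\sqrt k)$ | $\Theta(k)$ | $O(k)$ |
| $(1+\varepsilon)k$ | $\Theta(1)$ | $\Theta(1/\sqrt\varepsilon)$ | $\Theta(1/\varepsilon)$ | $O(\min\{k,\varepsilon^{-1}\log n\})$ |

## 2 Related work

**Label-consistent clustering.** The one-step problem was introduced in [1] and, independently, by Chakraborty et al. [2], who also give logarithmic and bicriteria approximations for $k$-median. Gadekar et al. [3] obtain constant factors in a variant where centers move and clusters merge free of charge. These results all concern a single revision. We charge for merges, which are the main obstacle over time.

**Consistent centers.** Starting with Lattanzi and Vassilvitskii [4], many papers bound the changes to the set of centers. Worst-case bounds are known for $k$-center [5, 6] and $k$-median [7], and competitive bounds are known as well [8]. Replacing one center can relabel a constant fraction of the data, so these results imply no label budget.

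**Amortized relabeling.** Randomized dynamic $k$-center algorithms such as [9] can recluster all points after one deletion. Client reassignments have been bounded in the amortized sense for facility location [10, 11], which has no cap on the number of clusters. A bicriteria clustering with few reassignments is a tool in [12]. We know of no earlier algorithm that handles insertions and deletions with $k$ clusters, bounded cost, and a worst-case label budget independent of $n$.

**Irrevocable labels.** Moseley, Newman and Pruhs [13] study insertion-only $k$-median with no relabeling. They give the algorithm an upper bound on the optimum, an assumption that we borrow. They obtain a ratio that depends only on $k$ and show that it must grow with $k$. Our lower bound uses deletions, but allows any fixed budget and holds offline.

**Techniques.** We use the greedy nets of Hochbaum and Shmoys [14], radii that shrink with the local number of points as in Mettu and Plaxton [15], and earliest-deadline-first scheduling [16]. Background rebuilding goes back to Overmars and van Leeuwen [17]. It normally keeps several solutions alive, which multiplies the number of clusters. Our main new ingredient is a way to rebuild at all time scales with no extra cluster.

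Theorem 3 adapts the layered peeling of [18], made dynamic in [19, 20]. We include it to show that Theorem 2 is tight.

## 3 Long-run label-consistent $k$-clustering

This section defines the problem and states its limits.

**Clustering.** Data points lie in a metric space with distance $d$, and several may share a location. A *clustering* $\mathcal C$ of a set $X$ gives each point a *name* $\ell(x)$, and each name in use a center $c(\cdot)$ in the space. Points with the same name form a cluster. For $p\in[1,\infty]$, $\mathrm{cost}_p(\mathcal C)$ is the $\ell_p$ norm of the distances $d(x,c(\ell(x)))$. For $p=\infty$ we read $1/p$ as $0$. Moving each center to the closest member of its cluster at most doubles the cost.

A *stream* is a sequence $X_0=\emptyset,X_1,X_2,\dots$ in which each update inserts a new point or deletes one. We write $n\ge\max\{k,2\}$ for an upper bound on all $|X_t|$. We write $\mathrm{OPT}_t$ for the least cost of a clustering of $X_t$ with at most $k$ clusters.

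**Definition 1 (Consistent sequence).** Clusterings $\mathcal C_t$ of $X_t$ form a *$b$-consistent sequence* if, for every $t$, at most $b$ points of $X_{t-1}\cap X_t$ have different names in $\mathcal C_{t-1}$ and $\mathcal C_t$.

**Definition 2 (Long-run label-consistent $k$-clustering).** The input consists of $k$, a number $s$ of spare clusters, a budget $b$, and a *target* $\Lambda>0$. A stream with $\mathrm{OPT}_t\le\Lambda$ for all $t$ is revealed online. The task is to maintain a $b$-consistent sequence with at most $k+s$ clusters, minimizing $\sup_t\mathrm{cost}_p(\mathcal C_t)/\Lambda$.

Here a cluster keeps its identity when its center moves, as proposed in [2]. In [1] the label is the center itself, and it is replaced for free only when it is deleted. Our lower bounds apply to that convention too. Section 4.3 gives an upper bound for centers that never move.

The first lower bound shows that sum objectives must pay for a hard budget.

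**Theorem 1.** *Let $p<\infty$, $k\ge2$, $0\le s\le(k-2)/4$ and $b\ge0$. There is a stream on the real line, with $n\le(k(b+2))^{O(k)}$ and $\mathrm{OPT}_t\le1$ for all $t$, on which every $b$-consistent sequence with at most $k+s$ clusters has, at some time, cost at least*
$$\frac12\left(\frac{k}{16(s+1)}\right)^{1/p}.$$

For fixed $k$, this covers every budget $b=n^{o(1)}$. The second lower bound explains why a target is part of the input.

**Theorem 2.** *Let $p\in[1,\infty]$, $k\ge2$, $n\ge2k$, $b\ge0$ and $\alpha\ge1$. There is a stream of at most $n$ insertions on the real line with the following property. Every $b$-consistent sequence with $\mathrm{cost}_p(\mathcal C_t)\le\alpha\max_{t'\le t}\mathrm{OPT}_{t'}$ for all $t$ ends with at least*
$$\frac{k-1}{2}\left(1+\left\lfloor\log_{2b+2}\frac n{2k}\right\rfloor\right)$$
*clusters.*

The proofs are in Appendices A.1 and A.2.

## 4 Algorithms

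Section 4.1 presents PeelAndRebuild, which needs no target and matches Theorem 2. Section 4.2 presents our main algorithm, AnchorAndLease, which matches Theorem 1.

### 4.1 Following the optimum without a target

In static *$k$-clustering with $z$ outliers*, one picks at most $k$ centers among the input points and discards at most $z$ points, minimizing the cost of the rest. Exhaustive search solves this exactly. Polynomial-time constant-factor approximations are known for $p=\infty$ [21] and for $p\in\{1,2\}$ [22].

**Theorem 3.** *Let $b\ge25\lceil\log_2n\rceil^2$. Given a $\gamma$-approximation for $k$-clustering with outliers, one can maintain online a $b$-consistent sequence with $O(k+k\log(n/k)/\log b)$ clusters and $\mathrm{cost}_p(\mathcal C_t)\le12\gamma\,\mathrm{OPT}_t$ for all $t$.*

**Overview of PeelAndRebuild.** A solution that discards $3z$ outliers remains good for $2z$ updates, because the deleted points could have been outliers. We pass the discarded points to a smaller layer, which is rebuilt more often. The names of an outdated layer are withdrawn gradually. The details and the analysis are in Appendix A.3.

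### 4.2 An optimal ratio with a target

**Theorem 4.** *Let $p\in[1,\infty]$ and $0\le s\le k$. There is a deterministic online algorithm, with polynomial time per update, that on every stream with $\mathrm{OPT}_t\le\Lambda$ for all $t$ guarantees the following after each update:*

1. *there are at most $k+s$ clusters;*
2. *the cost is at most $26\,\big(36k/(s+1)\big)^{1/p}\Lambda$;*
3. *at most $288k$ points are relabeled, and at most $O((k/s)\log n)$ if $s\ge1$.*

*For $s=0$, the algorithm does not need to know $n$.*

We describe the algorithm in Section 4.2.1 and analyze it in Section 4.2.2.

#### 4.2.1 Overview of AnchorAndLease

Consider first $k$-center with $s=0$. A small ball that holds $m$ points stays nonempty for the next $m/2$ updates. During that time every good clustering needs a center near it, so we can afford one too. We call such a temporary center an *anchor*.

A point with $m$ neighbors *leases* a nearby anchor for $\Theta(m)$ updates, and it can change its name only when it renews the lease. An optimal cluster of size $m$ therefore causes $O(m)$ renewals per $m$ updates. This gives $O(k)$ renewals per update.

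Renewals cannot all happen at once, so old and new anchors must coexist, at every time scale. We choose their lifetimes so that at most two anchors compete for any one place. These two can then share a name.

**Parameters.** Half of the spare clusters improve the cost, through a parameter $\sigma$. The other half lengthen the leases, through a parameter $\lambda$. Set
$$\sigma=1+\lfloor s/2\rfloor,\qquad L=1+\lfloor2\log_2n\rfloor,\qquad\lambda=1+\Big\lfloor\frac s{2L}\Big\rfloor,\qquad\beta=\Big\lceil\frac{36k}{\lambda}\Big\rceil.$$
For $s=0$ we have $\sigma=\lambda=1$. Let $g(m)=\Lambda/(\sigma m)^{1/p}$. Each *level* $i\ge0$ has a mass and a radius,
$$m_i=\lceil2^i/\lambda\rceil,\qquad\rho_i=2g(m_i).$$
The radii are nonincreasing in $i$. Since $\lambda\le n$, only levels $i<L$ can have $m_i\le n$.

**Windows.** Time is divided into *ticks*. Update $t$ is applied at tick $8t$, and $\mathcal C_t$ is published at the end of tick $8t+7$. The *windows* of level $i$ are the intervals
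$$[\,e\,2^{i+1},\ (e+2)\,2^{i+1}),\qquad e=0,1,2,\dots$$
At any tick, the *newest* window of a level is the one whose first half contains that tick.

**Anchors.** An anchor $a$ has a fixed location, a window $I_a$ and a name. Its level and its radius $\rho_a$ are those of its window. It is *live* until its window ends, even if the data point at its location is deleted. Two live anchors *conflict* if $d(a,a')\le4\max\{\rho_a,\rho_{a'}\}$.

**Leases.** To *give a lease* to a point $x$, find the highest level $i$ such that some live anchor $a$ satisfies
$$I_a\supseteq I\quad\text{and}\quad d(x,a)\le9\rho_i,$$
where $I$ is the newest window of level $i$. The lease has level $i$ and window $I$, and $x$ takes the name of $a$. A lease is *due* during the last quarter of its window. *Renewing* it means replacing it by a new lease for the same point.

**Algorithm 1: AnchorAndLease, at tick $\tau$**

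1. Remove the anchors whose windows have ended.
2. If $\tau=8t$ with $t\ge1$, apply update $t$. A deleted point loses its lease.
3. For each window $I$ that starts at $\tau$, in decreasing order of level $i$, and for each data point $y$ with at least $m_i$ data points within distance $\rho_i$:
   - If some live anchor $a$ has $I_a\supseteq I$ and $d(y,a)\le8\rho_i$, do nothing.
   - Otherwise create an anchor at $y$ with window $I$. If it conflicts with an anchor that shares its name with no other live anchor, it takes the name of one such anchor. If not, it takes a new name.
4. Give a lease to the point just inserted, if there is one.
5. Renew the $\beta$ due leases whose windows end first, or all due leases if there are fewer.

In the published clustering, the center of a name is a live anchor of smallest radius with that name.

A lease can always be given. Updates happen at even ticks, so every current point was examined when the newest window of level 0 started, and $m_0=1$.

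#### 4.2.2 Analysis

We first bound the number of names and then analyze the leases. Two windows *cross* if they intersect and neither contains the other.

**Lemma 1.** *Let windows $I,J,J'$ contain a common tick. Suppose that $J$ and $J'$ cross $I$ and have level at least that of $I$. Then $J$ and $J'$ both start, or both end, at the midpoint of $I$. In particular, no three windows with a common tick cross pairwise.*

*Proof.* Let $I$ have level $i$. Since $J$ crosses $I$, one of its endpoints is strictly inside $I$. That endpoint is a multiple of $2^{i+1}$, so it is the midpoint of $I$. The same holds for $J'$.

If the common tick is in the first half of $I$, both windows end at the midpoint. Otherwise both start there. Either way, $J$ and $J'$ are nested. For the last claim, take $I$ to be a window of lowest level among the three. ∎

**Lemma 2.** *At the end of every tick, there is a set of pairwise non-conflicting live anchors whose size equals the number of names carried by live anchors.*

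*Proof.* First, if live anchors $a\ne a'$ have nested windows, then
$$d(a,a')>8\max\{\rho_a,\rho_{a'}\}.\tag{1}$$
Indeed, let $I_{a'}\subseteq I_a$. By the order in step 3, we may assume that $a$ was created first. The test that created $a'$ gives $d(a,a')>8\rho_{a'}$, and $\rho_{a'}\ge\rho_a$. By (1), conflicting anchors have crossing windows.

Suppose that $a$ conflicts with two anchors $a'$ and $a''$. By Lemma 1, the windows of $a'$ and $a''$ are nested, so
$$8\max\{\rho_{a'},\rho_{a''}\}<d(a',a'')\le8\max\{\rho_a,\rho_{a'},\rho_{a''}\}.$$
Thus an anchor with two or more conflicts has a strictly larger radius, and a strictly lower level, than each of its neighbors. No two such anchors are adjacent. Every component of the conflict graph is therefore a star or an isolated vertex.

By the naming rule, each name is carried by one live anchor or by two conflicting ones. We claim that these pairs always form a *maximal* matching of the conflict graph. Creating an anchor preserves maximality, since the new anchor is matched whenever it has an unmatched neighbor.

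For step 1, suppose that $a$ survives while its partner $a'$ is removed, and let $a''$ be another neighbor of $a$. Both $a'$ and $a''$ have higher level than $a$. By Lemma 1, their windows both start or both end at the midpoint of $I_a$. They cannot start there, because $a'$ would then outlive $a$. Hence $a''$ is removed at the same tick as $a'$. So $a$ becomes isolated, and the matching stays maximal.

A maximal matching has exactly one edge in each star. Deleting the center of each star therefore leaves a conflict-free set of the required size. ∎

**Lemma 3.** *Every published clustering has at most $k+s$ clusters.*

*Proof.* Lemma 5 below shows that every point carries the name of a live anchor; its proof does not use the present lemma. It therefore suffices to bound the size of the set $A$ given by Lemma 2 at tick $8t+7$.

The balls of radius $2\rho_a$ around the anchors $a\in A$ are disjoint. For an anchor of level $i$, fix $m_i$ *witnesses*: data points that were within distance $\rho_i$ when it was created. Different anchors of $A$ have disjoint sets of witnesses. Call an anchor *stale* if at least half of its witnesses have been deleted.

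A live anchor of level $i$ was created at tick $8t+8-2^{i+2}$ or later. Fewer than $2^{i-1}$ updates have happened after that tick. Each stale anchor of level $i$ accounts for at least $m_i/2\ge2^{i-1}/\lambda$ of them. So $A$ has at most $\lambda-1$ stale anchors per level, and at most $(\lambda-1)L\le s/2$ in total.

Fix an optimal clustering of $X_t$. At most $k$ anchors $a\in A$ have an optimal center within distance $2\rho_a$. Consider any other anchor of $A$ that is not stale, say of level $i$. More than $m_i/2$ of its witnesses are present, and each is farther than $\rho_i$ from every optimal center.

For $p=\infty$ this is impossible. For $p<\infty$, these witnesses contribute more than
$$\frac{m_i}2\,\rho_i^p=2^{p-1}\frac{\Lambda^p}\sigma\ge\frac{\Lambda^p}\sigma$$
to $\mathrm{OPT}_t^p\le\Lambda^p$. Hence there are at most $\sigma-1\le s/2$ such anchors, and $|A|\le k+s$. ∎

Let $i(x)$ be the level of the lease held by $x$. One inequality controls both the cost and the rate of renewals.

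**Lemma 4.** *At the end of a tick that lies in the window of every lease then held,*
$$\sum_x\lambda\,2^{-i(x)}\le18k.$$

*Proof.* Fix an optimal clustering of the current data. We first give every point $x$ a set $W(x)\ni x$ of current points and an integer $w(x)\ge1$ such that
$$|W(x)|\ge w(x),\qquad\operatorname{diam}W(x)\le2g(w(x)),\qquad\sum_x\frac1{w(x)}\le k+2\sigma.\tag{2}$$

Sort an optimal cluster as $x_1,x_2,\dots$, with distances $d_1\le d_2\le\cdots$ to its center. Let $h$ be the largest index with $d_h\le g(h)$, or $0$ if there is none.

For $j\le h$, set $W(x_j)=\{x_1,\dots,x_h\}$ and $w(x_j)=h$. These points contribute at most 1 per cluster to the sum. For $p=\infty$ there are no other points.

For $j>h$, put $v_j=\Lambda^p/(\sigma d_j^p)$. Then $g(v_j)=d_j$ and $v_j<j$.

- If $v_j\ge1$, set $W(x_j)=\{x_1,\dots,x_j\}$ and $w(x_j)=\lfloor v_j\rfloor$.
- If $v_j<1$, set $W(x_j)=\{x_j\}$ and $w(x_j)=1$.

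In both cases $1/w(x_j)\le2\sigma d_j^p/\Lambda^p$. Summing over all clusters proves (2). Note that any two of the sets $W(x)$ are nested or disjoint.

Call $x$ *typical* if $w(x)<2^{i(x)+2}/\lambda$. By (2), typical points contribute at most $4(k+2\sigma)$ to the sum in the lemma.

Now let $x$ be atypical, with $i=i(x)$. Then $w(x)\ge m_{i+1}$, so $\operatorname{diam}W(x)\le\rho_{i+1}$. Let $J$ be the window of level $i+1$ that was newest when $x$ received its lease.

Suppose that $m_{i+1}$ points of $W(x)$ were present when step 3 processed $J$, and let $y$ be one of them. That step ensured an anchor within $8\rho_{i+1}$ of $y$ whose window contains $J$. This anchor is within $9\rho_{i+1}$ of $x$, so $x$ would have received a lease of higher level. Hence the number of points of $W(x)$ then present was at most
$$m_{i+1}-1<2^{i+1}/\lambda\le|W(x)|/2.$$

The window $J$ started fewer than $2^{i+2}$ ticks before the lease was given, and the lease was given fewer than $2^{i+2}$ ticks ago. So more than half of $W(x)$ was inserted during the last $2^i$ updates.

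If $\lambda=1$, this contradicts $|W(x)|\ge2^{i+2}$, so all points are typical. If $\lambda\ge2$, consider the maximal sets $W(x)$ among atypical points of level $i$. They are disjoint and cover these points, so there are at most $2\cdot2^i$ such points. Each level thus contributes at most $2\lambda\le4(\lambda-1)$. In both cases the total is at most
$$4(k+2\sigma)+4(\lambda-1)L\le4k+6s+8\le18k.\qquad∎$$

**Lemma 5.** *Every lease is renewed before its window ends, unless its point is deleted first.*

*Proof.* Call the last tick of a lease's window its *deadline*. Suppose that $\tau_2$ is the first tick at whose end a lease with deadline $\tau_2$ is still held. Lemma 4 applies at all ticks up to $\tau_2$.

Call a tick *busy* if it renews $\beta$ leases with deadlines at most $\tau_2$. Tick $\tau_2$ is busy. Let $[\tau_1,\tau_2]$ be the longest run of busy ticks ending there, and let $T$ be its length. Consider the $\beta T$ leases renewed in this run, together with the missed lease.

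None of these leases was due at tick $\tau_1-1$, because that tick would then be busy. So the last quarter of each of their windows lies in $[\tau_1,\tau_2]$, and the third quarter lies in $[\tau_1-T,\tau_2]$.

A lease of level $i$ is given in the first half of its window and renewed in the last quarter. It is therefore held throughout the $2^i$ ticks of the third quarter. Summing Lemma 4 over the ticks of $[\tau_1-T,\tau_2]$ gives
$$\beta T+1\le\sum_\tau\sum_x2^{-i(x)}\le2T\cdot\frac{18k}\lambda\le\beta T,$$
a contradiction. ∎

*Proof of Theorem 4.* By Lemma 5, every point holds an unexpired lease. The window of the lease lies inside that of its anchor, so the anchor is live. Lemma 3 gives part 1.

For part 2, let $x$ lease the anchor $a$. Then $d(x,a)\le9\rho_{i(x)}$ and $\rho_a\le\rho_{i(x)}$. The center of its name is either $a$ or a conflicting anchor of no larger radius, so it is within $4\rho_a$ of $a$. Thus $x$ is within $13\rho_{i(x)}$ of its center.

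For $p=\infty$ this distance is $26\Lambda$. For $p<\infty$, we use $1/m_i\le\lambda2^{-i}$, Lemma 4 and $\sigma\ge(s+1)/2$ to get
$$\mathrm{cost}_p^p\le\frac{(26\Lambda)^p}\sigma\sum_x\frac1{m_{i(x)}}\le(26\Lambda)^p\,\frac{36k}{s+1}.$$

For part 3, anchors never change their names, so a point changes its name only at a renewal. There are at most $8\beta$ renewals per update, and $\lambda\ge\max\{1,s/(2L)\}$.

Finally, each tick handles $O(\log n)$ levels, with at most $2n$ live anchors per level, so it takes polynomial time. ∎

### 4.3 The target and the labels

**Choosing the target.** Any upper bound on the optimal costs is a valid target, and the guarantee scales linearly with it. Unlike the optimal radius in [1], the target cannot be guessed along the way. A deterministic online algorithm with a bounded ratio to $\max_t\mathrm{OPT}_t$ on every stream has that ratio on every prefix, so Theorem 2 applies to it.

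**Centers as labels.** Suppose that any move of a center counts as relabeling its whole cluster. We can then label each point by its anchor, which is a present or past data point. Each name has at most two live anchors. Theorem 4 therefore holds with the same cost and budget, and with at most $2(k+s)$ centers that never move.

## 5 Conclusion and future work

We determined the worst-case cost of keeping a hard label budget over an unbounded stream. Given a target, the price is $\Theta((k/(s+1))^{1/p})$ with $s\le k$ spare clusters. A deterministic online algorithm achieves it, and no offline sequence does better.

Two questions remain. First, we do not know whether the budget $O(k)$ is necessary without spare clusters; a constant may suffice. Second, the data sets in Theorem 1 have size exponential in $k$, which leaves room for better ratios when $k$ is much larger than $\log n$.

## A Omitted proofs

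A *pile* is a set of data points at one location.

### A.1 Proof of Theorem 1

A merge in progress already incurs its cost but frees no cluster. We force many merges to be in progress at once by running them at very different speeds.

**The sites.** Let $N=\lfloor k/2\rfloor$ and $r=s+1$, and note that $N-s\ge k/4$. Define
$$T_0=2r,\qquad w_i=8(b+1)T_{i-1},\qquad T_i=3kw_i\qquad(1\le i\le N).$$
*Site* $i$ consists of two piles at distance $\delta_i=(rw_i)^{-1/p}$. The first has $kw_i$ points. The second has between $w_i$ and $kw_i$ points. The site is *full* when the second pile has $kw_i$ points, and *cheap* when it has $w_i$.

There are also $r$ *remote* locations, initially empty. If $k$ is odd, one more remote location holds a permanent point. Sites and remote locations are at distance more than $2k$ from one another.

**The stream.** We define routines $S_0,\dots,S_N$. Each restores the data to the state in which it found them.

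- $S_0$: if at least $r$ sites are cheap, insert one point at each empty remote location, and then delete these points. Otherwise do nothing.
- $S_i$, called when sites $1,\dots,i$ are full: repeat the block "delete $T_{i-1}$ points from the second pile of site $i$, then run $S_{i-1}$" until site $i$ is cheap at the end of a block. Then refill the site.

By induction, $S_i$ makes at most $T_i$ updates. The stream fills all sites, inserts the permanent point if there is one, and runs $S_N$. The bound on $n$ follows from $T_i=24k(b+1)T_{i-1}$.

Outside $S_0$, at most $k$ locations are occupied, so the optimum is 0. When $S_0$ inserts points, we serve $r$ cheap sites from their first piles. This frees $r$ centers and has $\mathrm{cost}_p^p=r\cdot(1/r)=1$. Hence $\mathrm{OPT}_t\le1$ throughout.

**The lower bound.** Suppose that a $b$-consistent sequence with at most $k+s$ clusters always has
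$$\mathrm{cost}_p^p<Q:=\frac k{16\cdot2^pr}.$$
Then each cluster is confined to one site or one remote location.

Let $\mu_i$ be the number of points of site $i$ outside its largest cluster. It changes by at most $b+1$ per update, and so by at most $w_i/8$ in $T_{i-1}$ updates.

If the second pile has $w$ points, the largest cluster contains at least $w-\mu_i$ points from each pile. Its center is at distance at least $\delta_i/2$ from one of the piles. So site $i$ contributes at least
$$\frac{w-\mu_i}{2^prw_i}\tag{3}$$
to $\mathrm{cost}_p^p$. In particular, $\mu_i>w_i/2$ whenever the site is full.

We claim that every run of $S_i$ contains a run of $S_{i-1}$ throughout which one of the following holds:

- (a) $0<\mu_i\le3w_i/4$;
- (b) $\mu_i>0$ and site $i$ is cheap.

Consider $\mu_i$ at the start of $S_i$, where it exceeds $w_i/2$, and at the start of each call to $S_{i-1}$. Consecutive values differ by at most $w_i/4$. If some value is at most $w_i/2$, the first such value exceeds $w_i/4$, and (a) holds throughout that call. Otherwise (b) holds throughout the last call. This proves the claim.

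Apply the claim for $i=N,\dots,1$. We obtain a run of $S_0$, possibly a single moment, throughout which every site satisfies (a) or (b). Every site then occupies at least two clusters.

If $r$ sites were cheap, this run would insert $r$ remote points, forcing $k+r>k+s$ clusters. So at most $s$ sites are cheap, and at least $N-s\ge k/4$ sites satisfy (a). By (3), each of these contributes at least $1/(4\cdot2^pr)$. The total is at least $Q$, a contradiction. ∎

### A.2 Proof of Theorem 2

Let $q=2b+2$ and $h=1+\lfloor\log_q(n/2k)\rfloor$. Stage $j=1,\dots,h$ inserts $k-1$ piles of $w_j=q^{h-j}$ points each. In total, at most $2kq^{h-1}\le n$ points are inserted.

Let $D_j$ be the diameter of the points from stages before $j$, with $D_1=0$. We place the piles of stage $j$ at distance more than $2\alpha nD_j$ from one another and from all earlier points.

Until the end of stage $j$, the optimum is at most $nD_j$: use one center for each new pile and one for all earlier points. So at the end of stage $j$, no point of a new pile shares a name with a point outside that pile.

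The number of relabelings after stage $j$ is at most
$$b(k-1)\sum_{j'>j}w_{j'}\le\frac{b(k-1)w_j}{q-1}<\frac{(k-1)w_j}2.$$
Hence at least $(k-1)/2$ piles of stage $j$ contain a point that is never relabeled after that stage. Choose one such point from each of these piles, for every $j$.

Any two chosen points have different names at the end of the later of their stages, and neither changes its name afterwards. The final clustering therefore has at least $h(k-1)/2$ clusters. ∎

### A.3 Proof of Theorem 3

Let $q=\lfloor\sqrt b\rfloor$, $z_j=kq^j$ and $h=\max\{1,\lceil\log_q(n/k)\rceil\}$.

**The algorithm.** There are layers $j=0,\dots,h-1$. Layer $j$ starts a new *phase* whenever $z_j$ divides $t$, with higher layers going first. The input $U$ of the phase consists of the current points not claimed by the newest phases of higher layers. The phase computes a $\gamma$-approximate $k$-clustering of $U$ with $3z_j$ outliers. It gives these clusters new names and *claims* their points.

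A phase of layer 0 also claims, as singleton clusters, its outliers and the points inserted before the next phase starts. Thus every current point is claimed by exactly one newest phase. Its name in that phase is its *intended name*, and an inserted point receives this name at once.

When a phase of layer $j$ is superseded, it is emptied over $z_j$ updates. In each of them, $5q$ of the points that still carry its names, or all of them if there are fewer, receive their current intended names.

**Budget and number of clusters.** We have $|U|\le4z_{j+1}$. For the top layer this follows from $n\le z_h$. For any other layer, $U$ consists of at most $3z_{j+1}$ outliers of the layer above and fewer than $z_{j+1}$ points inserted since then.

A phase thus claims at most $5z_{j+1}=5qz_j$ points, and only these can carry its names. So it is emptied in time, and at most two phases per layer are in use. This gives at most $2(h+4)k$ clusters and at most $5qh\le b$ relabelings per update.

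**Cost.** Let $d_1\ge d_2\ge\cdots$ be the distances in an optimal clustering of $X_t$, padded with zeros. Consider a phase of layer $j$ that is in use. At most $2z_j$ points of its input $U$ have been deleted. Discard these, and also the $z_j$ surviving points of $U$ that are farthest from their optimal centers. Then move each optimal center to its closest point of $U$, which at most doubles each distance.

This is a solution for $U$ with at most $3z_j$ outliers. Hence the clusters of the phase cost at most
$$2\gamma\,\big\|(d_{z_j+1},\dots,d_{4z_{j+1}})\big\|_p.$$
Each index lies in $(z_j,4z_{j+1}]$ for at most three layers, and each layer has at most two phases in use. The total cost is therefore at most $2\gamma\cdot6^{1/p}\,\mathrm{OPT}_t\le12\gamma\,\mathrm{OPT}_t$. ∎
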